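# Bayesian Learning without Coordinated Prior Beliefs: Convergence to Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what Bayesian learning can guarantee in discounted repeated games when players take smooth approximate optimal behaviors and choose their prior beliefs separately, each from his own class. Call a class *rich* if every hypothesis about the opponents receives positive weight from some member. We construct rich Borel classes, independent of payoffs and discount factors, under which the long-run distribution of play is always a stationary correlated equilibrium of the repeated game. We then prove that no rich Borel (or analytic) classes guarantee more, in any game. Hence they cannot guarantee approximate Nash equilibrium whenever the stage game has two strict equilibria. With three players we obtain an impossibility result that needs no measurability and covers the smart prior beliefs of Noguchi (2007), so the coordination of priors in his theorem cannot be removed. With two players, it suffices that one prior be fitted to the other. Under the continuum hypothesis, non-analytic classes dispense with even this.

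## 1 Introduction

We characterize the long-run implications of Bayesian learning in infinitely repeated games when prior beliefs are *not coordinated*. Each player has a class of admissible priors, picks any member of it, and takes a smooth approximate optimal behavior against his pick. Suppose that the classes are measurable and that no hypothesis about the opponents is excluded by all the members of a class. We show that the best guarantee such classes can give is exactly correlated equilibrium.

The attraction of Bayesian learning is that it might explain equilibrium without assuming it. Kalai and Lehrer (1993) obtain convergence to Nash equilibrium when every prior contains a grain of truth. But the truth is generated by the other players' priors, so this is a joint restriction. Nachbar (1997, 2005), Miller and Sanchirico (1999), and Foster and Young (2001) show in different ways how demanding it is.

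Noguchi (2007, 2015a) replies with a general positive result. Under smooth behavior, one profile of priors leads to approximate Nash equilibrium in every repeated game. These priors can also be *smart*: they approximately predict whatever any given priors predict. However, they are built together. Each player's conditioning rules must refine those derived from his opponents' rules (Property (3.2) in Noguchi (2007)), and the players' testing schedules are interlocked. Later positive results also restrict priors jointly. All players use the same reflective oracle in Leike, Taylor, and Fallenstein (2016) and Wyeth et al. (2025). Norman (2022) requires optimal play to be learnable, and Kang (2026) assumes a grain of truth. So the original question remains. Is there a standard of sophistication, which each player can meet on his own, such that *any* players who meet it learn to play Nash equilibrium?

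We give three results. Theorem 1 identifies, game by game, everything that rich analytic classes can guarantee: a closed property of long-run play can be guaranteed if and only if it holds in every stationary correlated equilibrium. One choice of classes attains this bound in all games. In particular, the answer to the question is negative in every game with two strict equilibria. Theorem 2 shows that with three players the answer is negative for arbitrary classes, even if they are smart only in Noguchi's approximate sense. Theorem 3 shows that two players need much less coordination than is usually assumed. If one of them has a prior from our class and the other learns to predict him, then he learns to predict her as well.

Two lines of research are closest to Theorem 1. The first connects learning with correlated equilibrium (Aumann (1974)). Nyarko (1994) obtains correlated equilibrium limits for Bayesian players under mutual absolute continuity, again a joint restriction. Foster and Vohra (1997) show that myopic best replies to calibrated forecasts approach the correlated equilibria of the stage game, and conversely that such equilibria are reached by *some* calibrated forecasts. That converse leaves open whether a requirement stronger than calibration selects Nash equilibrium. Our converse applies to *every* rich analytic class, and both directions hold for forward-looking players. Its main ingredient is a stability estimate, valid for all discount factors, which turns a grain of truth in beliefs into finite relative entropy in behavior.

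The second line obtains forecasts as fixed points that withstand continuous tests: see Levin (1976), Vovk, Takemura, and Shafer (2005), Kakade and Foster (2008), and Garrabrant et al. (2016). Our construction borrows this idea, with tests that depend on the whole continuation belief. In addition, the proof of Theorem 2 adapts the locking sequences of Blum and Blum (1975) and a diagonal argument in the style of Nachbar (1997). The use of the continuum hypothesis follows Sierpiński's (1920) counterexample to Fubini's theorem.

Section 2 sets out the model and Section 3 states the results. Section 4 constructs the priors. Sections 5 and 6 prove Theorem 1, and Sections 7 and 8 prove Theorems 2 and 3. Section 9 returns to the earlier impossibility results.

## 2 The Model and Concepts

### 2.1 Basic model and notations

Players $i=1,\dots,I$ have finite action sets $A_i$, each with at least two elements. Let $A:=\prod_iA_i$. Monitoring is perfect. The set of finite histories is $H$, the null history is $\emptyset$, the length of $h$ is $|h|$, and $hg$ is the concatenation of $h$ and $g$. The first $t$ periods of the realized play form $h_t$.

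A strategy is a map $\sigma_i:H\to\Delta(A_i)$, and a profile $\sigma$ induces a measure $\mu_\sigma$ on plays. We use the $\ell^1$ norm $\|\cdot\|$ on probability vectors. Spaces of maps on $H$ carry the product topology, and $\operatorname{dist}$ is a metric for it.

### 2.2 Beliefs

A *belief* of player $i$ is a map $\rho:H\to\Delta(A_{-i})$. It is the reduced form of a probability distribution over the opponents' strategy profiles. We identify a profile $\sigma_{-i}$ with the corresponding product belief. For $I\ge3$ we also allow beliefs that correlate the opponents, which Noguchi does not. The set $B_i$ of beliefs is compact, convex, and metrizable.

The continuation of $\rho$ after $h$ is $\rho_h(g):=\rho(hg)$. For $h=(a^1,\dots,a^T)$, put
$$\rho\langle h\rangle:=\prod_{t=1}^T\rho(h_{t-1})[a^t_{-i}].$$
Continuations of strategies and the numbers $\sigma_i\langle h\rangle$ are defined likewise. Thus $\mu_{(\sigma_i,\rho)}(h)=\sigma_i\langle h\rangle\rho\langle h\rangle$.

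### 2.3 Payoffs and smooth approximate optimal strategy

A *game* specifies, for each $i$, a payoff $u_i:A\to\mathbb R$, a discount factor $\delta_i\in[0,1)$, and a perturbation $v_i:\Delta(A_i)\to\mathbb R$. The perturbation is continuous. In the relative interior it is twice continuously differentiable with negative definite Hessian, and the norm of its gradient tends to infinity at the boundary. A positive multiple of entropy, which gives logit choice, is an example. Write $|v_i|:=\max_\pi|v_i(\pi)|$. A perturbation is *symmetric* if it is invariant under permutations of actions.

A player with belief $\rho$ maximizes
$$(1-\delta_i)\sum_h\delta_i^{|h|}\mu_{(\sigma_i,\rho)}(h)\big[u_i(\sigma_i(h),\rho(h))+v_i(\sigma_i(h))\big].$$
The maximum $W_i(\rho)$ is continuous in $\rho$ and satisfies
$$W_i(\rho)=\max_\pi\big\{\pi\cdot Q_i(\rho)+(1-\delta_i)v_i(\pi)\big\},\tag{1}$$
where
$$Q_i(\rho)[a_i]:=\sum_{a_{-i}}\rho(\emptyset)[a_{-i}]\big((1-\delta_i)u_i(a)+\delta_iW_i(\rho_a)\big).$$

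The maximizer $F_i(\rho)$ in (1) is unique and interior. By the implicit function theorem, it is a locally Lipschitz function of the bounded vector $Q_i(\rho)$. Hence $F_i$ is continuous, and all its coordinates are at least some $l>0$, which depends on the game. Comparison with a pure action gives the following fact:
$$\text{if }Q_i(\rho)[a_i]\text{ exceeds all other coordinates by }\gamma>0,\text{ then }F_i(\rho)[a_i]\ge1-2|v_i|/\gamma.\tag{2}$$

The *smooth approximate optimal strategy* against $\rho$ is $S_i(\rho)(h):=F_i(\rho_h)$. For a profile $b=(b^i)_i$ in $B:=\prod_iB_i$, write $\sigma^b:=(S_i(b^i))_i$ and $\mu^b:=\mu_{\sigma^b}$. Note that $\sigma^b_h=\sigma^{b_h}$.

Let $N_\varepsilon$ be the closed set of $\varepsilon$-Nash equilibria of the unperturbed repeated game. Let $N^v$ be the set of profiles with $\sigma_i=S_i(\sigma_{-i})$ for all $i$. These are the subgame perfect equilibria of the perturbed game, and $N^v\subset N_\varepsilon$ for $\varepsilon=2\max_i|v_i|$.

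### 2.4 Classes of prior beliefs

**Definition 1.** A belief $\phi$ *contains a grain of* $\rho$ if there is $w>0$ such that $\phi\langle h\rangle\ge w\rho\langle h\rangle$ for all $h$. A class $\mathcal B_i\subset B_i$ is *rich* if, for every $\rho\in B_i$, some member contains a grain of $\rho$.

The inequality says that $\phi$ is a Bayesian mixture in which $\rho$ has weight $w$. Richness does not ask any single prior to cover many hypotheses.

**Definition 2.** A belief $\phi$ *$\epsilon$-learns to predict $\sigma_{-i}$ with $\sigma_i$* if $\limsup_t\|\phi(h_t)-\sigma_{-i}(h_t)\|\le\epsilon$, $\mu_\sigma$-a.s. A class is *$\epsilon$-smart* if for every belief $\rho$ it has a member that $\epsilon$-learns to predict $\sigma_{-i}$ with $\sigma_i$ whenever $\rho$ $0$-learns to do so. We omit $\epsilon$ when it is zero.

Up to the choice of norm, this is the smartness in Noguchi (2007, Theorem 1). Allowing correlated $\rho$ does not strengthen it, since the product of the marginals of $\rho$ learns to predict every profile that $\rho$ does.

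A class is *analytic* if it is the image of a Borel subset of a Polish space under a Borel map. This covers every class defined by a Borel property of priors, and the range of every Borel rule for revising priors.

**Definition 3.** Let $C$ be a nonempty closed set of strategy profiles. Classes $(\mathcal B_i)_i$ *lead to* $C$ in a game if, for *every* $\phi\in\prod_i\mathcal B_i$,
$$\frac1T\sum_{t<T}\operatorname{dist}(\sigma^\phi_{h_t},C)\to0,\qquad\mu^\phi\text{-a.s.}$$

The Cartesian product expresses the absence of coordination. Convergence may fail in a set of periods of density zero.

### 2.5 Correlated equilibrium

**Definition 4.** A Borel probability measure $\lambda$ on $B$ is a *correlated equilibrium* if
$$E_\lambda\big[\sigma^b_{-i}\langle h\rangle\,\big|\,b^i\big]=b^i\langle h\rangle\quad\text{a.s., for all }i\text{ and }h.\tag{3}$$
It is *stationary* if $b_a$ has law $\lambda$ when $b$ has law $\lambda$ and $a$ is drawn from $\sigma^b(\emptyset)$.

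This is Aumann's concept for the perturbed repeated game, with each private signal named by the belief it induces. Condition (3) says that $b^i$ is the correct conditional belief about the opponents' strategies. Player $i$ responds optimally to it.

## 3 Main Results

**Theorem 1.** *There are rich and smart Borel classes $\mathcal R_i\subset B_i$, depending only on the action sets, such that the following are equivalent for every game and every nonempty closed set $C$ of strategy profiles.*

1. *The classes $(\mathcal R_i)_i$ lead to $C$.*
2. *Some rich analytic classes, which may depend on the game and on $C$, lead to $C$.*
3. *Every stationary correlated equilibrium $\lambda$ satisfies $\sigma^b\in C$ for $\lambda$-almost all $b$.*

Taking $C=N_\varepsilon$ gives a necessary and sufficient condition for uncoordinated learning of $\varepsilon$-Nash equilibrium. Both cases occur, as the following corollaries show. They are proved in Appendix B.

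**Corollary 1.** *Suppose that the stage game has two strict pure Nash equilibria. Then there are $\varepsilon,\bar v>0$ such that, for all discount factors and all perturbations with $|v_i|\le\bar v$, no rich analytic classes lead to $N_\varepsilon$.*

**Corollary 2.** *In matching pennies, with any discount factors and any symmetric perturbations, $(\mathcal R_1,\mathcal R_2)$ lead to the Nash equilibrium in which both players always randomize uniformly.*

The second theorem drops measurability and covers Noguchi's notion of smartness. Consider three players with actions $\{0,1\}$ and payoffs
$$u_1(a)=u_2(a)=\mathbf 1\{a_1=a_2\},\qquad u_3(a)=\mathbf 1\{a_3=a_1\}.$$
Fix any discount factors, and let $\bar\delta:=\max(\delta_1,\delta_2)$. Say that priors $\phi$ *fail* if, with positive $\mu^\phi$-probability, $\sigma^\phi_{h_t}\notin N_{1/3}$ for *all* sufficiently large $t$.

**Theorem 2.** *Let $\phi^3$ be any prior of player 3.*

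1. *Let $\mathcal B_1,\mathcal B_2$ be $\epsilon$-smart, where $\epsilon\le(1-\bar\delta)^2/4$. Let $\mathcal V$ be a countable set of perturbations for player 3. Then there are $\phi^1\in\mathcal B_1$ and $\phi^2\in\mathcal B_2$ such that, for each $v_3\in\mathcal V$, the priors $\phi$ fail whenever $|v_1|$ and $|v_2|$ are sufficiently small.*
2. *Let $\mathcal B_1,\mathcal B_2$ be rich. For any $v_3$ and any sufficiently small symmetric $v_1,v_2$, there are $\phi^1\in\mathcal B_1$ and $\phi^2\in\mathcal B_2$ such that $\phi$ fail.*

Further players can be added by including their true strategies alongside that of player 3 in the proof. The case of two players is different.

**Theorem 3.** *Let $I=2$.*

1. *Let $\phi^1\in\mathcal R_1$ and let $\phi^2$ be arbitrary. In every game, $\mu^\phi$-a.s., if $\phi^2(h_t)-\sigma_1^\phi(h_t)\to0$, then $\phi^1(h_t)-\sigma_2^\phi(h_t)\to0$ and $\operatorname{dist}(\sigma^\phi_{h_t},N^v)\to0$.*
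2. *For every $\phi^1\in\mathcal R_1$, there is a rich and smart class of priors $\phi^2$ for which these three limits hold almost surely in every game.*
3. *Assume the continuum hypothesis. Then there are rich and smart classes $\mathcal B_1,\mathcal B_2$ such that the three limits hold almost surely for every $\phi\in\mathcal B_1\times\mathcal B_2$ and every game.*

Part 1 applies, for instance, when player 2 alone has a grain of truth. By Corollary 1, the classes in part 3 cannot both be analytic. Since the continuum hypothesis is consistent with the usual axioms of set theory, Theorem 1 cannot be proved without its measurability assumption.

## 4 Prior Belief Formation

We construct a prior that gives positive weight to each of countably many hypotheses about its own errors. A typical hypothesis is: "When my continuation belief lies in this region and the next actions are $g$, I then underestimate the probability of $c$."

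### 4.1 Tilts

For each pair $i,j$, including $j=i$, fix a countable uniformly dense set $\mathcal S_{ij}$ of continuous functions $B_i\times B_j\to[0,1]$. Include in it the functions $\max\{0,r-\operatorname{dist}(\cdot,z)\}$, for rational $r\in(0,1]$ and $z$ in a countable dense set. Then, for every point of an open set, some member of $\mathcal S_{ij}$ is positive at the point and vanishes outside the set.

Take $s\in\mathcal S_{ij}$, $g\in H$, $c\in A_{-i}$, and a rational $\kappa\in(0,1/2]$. Given $\phi\in B_i$ and $\rho\in B_j$, define the *stake*
$$k(h):=\begin{cases}s(\phi_{h'},\rho_{h'})&\text{if }h=h'g,\\0&\text{if }h\text{ does not end with }g,\end{cases}$$
and the belief
$$G(\phi,\rho)(h)[a_{-i}]:=\phi(h)[a_{-i}]\Big(1+\kappa k(h)\big(\mathbf 1\{a_{-i}=c\}-\phi(h)[c]\big)\Big).$$
We call these countably many continuous maps $G:B_i\times B_j\to B_i$ *tilts*.

**Definition 5.** A belief $\phi\in B_i$ *tracks* $\rho\in B_j$ if $\phi\langle h\rangle>0$ for all $h$ and $\phi$ contains a grain of $G(\phi,\rho)$ for every tilt $G$. The class $\mathcal R_i$ consists of the beliefs in $B_i$ that track themselves.

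The class $\mathcal R_i$ is a countable intersection of $F_\sigma$ sets, so it is Borel.

### 4.2 Constructing prior belief

**Proposition 1.** *For any countable sets $X\subset B_i$ and $Y\subset\bigcup_jB_j$, some $\phi\in\mathcal R_i$ contains a grain of every member of $X$ and tracks every member of $Y$.*

**Proof.** List as $G_0,G_1,\dots$ the following continuous self-maps of $B_i$: the constant map equal to the uniform belief, the constant maps with values in $X$, the maps $\phi\mapsto G(\phi,\phi)$, and the maps $\phi\mapsto G(\phi,\rho)$ with $\rho\in Y$. Here $G$ ranges over the tilts. Choose weights $w_n>0$ summing to one, and put
$$m_\phi(h):=\sum_nw_nG_n(\phi)\langle h\rangle.$$
This number is positive and continuous in $\phi$. Moreover, $m_\phi(ha)$ does not depend on $a_i$, and its sum over $a_{-i}$ is $m_\phi(h)$. Therefore
$$M(\phi)(h)[a_{-i}]:=m_\phi(ha)/m_\phi(h)$$
defines a continuous self-map of $B_i$. By the Schauder–Tychonoff theorem, it has a fixed point $\phi$. Then $\phi\langle h\rangle=m_\phi(h)\ge w_nG_n(\phi)\langle h\rangle$ for all $n$ and $h$. ∎

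### 4.3 Properties of tracking

**Lemma 1.** *Let $\phi\in B_i$ track $\rho$, and let $\sigma$ be any strategy profile. Then $\mu_\sigma$-a.s., for every stake $k$, every $c\in A_{-i}$, and every $\eta>0$,*
$$\sup_T\sum_{t<T}k(h_t)\big(\sigma_{-i}(h_t)[c]-\phi(h_t)[c]-\eta\big)<\infty.\tag{4}$$

**Proof.** Write $k_t:=k(h_t)$, $p_t:=\sigma_{-i}(h_t)[c]$, $q_t:=\phi(h_t)[c]$, and $y_t:=\mathbf 1\{a_{-i}^{t+1}=c\}$. The product
$$\prod_{t<T}\big(1+\kappa k_t(y_t-q_t)\big)=G(\phi,\rho)\langle h_T\rangle/\phi\langle h_T\rangle$$
is bounded by Definition 5. The product $\prod_{t<T}(1+\kappa k_t(p_t-y_t))$ is a nonnegative martingale, so it is almost surely bounded.

Add the logarithms, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. It follows that $\sum_{t<T}\kappa k_t(p_t-q_t-2\kappa)$ is bounded above. There are countably many tilts, and we may take $2\kappa\le\eta$. ∎

**Lemma 2.** *Let $\phi\in B_i$ track $\rho\in B_j$, and let $f:B_j\to\Delta(A_{-i})$ be continuous. For any profile $\sigma$, $\mu_\sigma$-a.s.,*
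$$\sigma_{-i}(h_t)-f(\rho_{h_t})\to0\quad\text{implies}\quad\sigma_{-i}(h_t)-\phi(h_t)\to0.$$

**Proof.** Take a play on which (4) and the premise hold but the conclusion fails. In the notation above, there are $c$ and $\eta>0$ with $p_t-q_t\ge4\eta$ infinitely often. Let $z$ be a limit point of $(\phi_{h_t},\rho_{h_t})$ along these periods. Then $z$ lies in the open set
$$O:=\{(\phi',\rho'):f(\rho')[c]-\phi'(\emptyset)[c]>3\eta\}.$$
Choose $s\in\mathcal S_{ij}$ positive at $z$ and zero outside $O$, and take $g=\emptyset$. Then $\sum_tk_t=\infty$. For large $t$, $k_t>0$ implies $p_t-q_t-\eta\ge\eta$. This contradicts (4). ∎

Proposition 1 shows that $\mathcal R_i$ is rich. Together with Lemma 2 for $f(\rho')=\rho'(\emptyset)$, it shows that $\mathcal R_i$ is smart. It also shows that one belief can learn to predict everything that countably many given beliefs do, in agreement with Noguchi (2015b).

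## 5 Convergence to Correlated Equilibrium

Given priors $\phi$, let $\lambda_T$ be the empirical distribution of the continuation profiles $\phi_{h_t}\in B$, $t<T$.

**Proposition 2.** *Let $\phi\in\prod_i\mathcal R_i$. In every game, $\mu^\phi$-a.s., every weak limit point of $(\lambda_T)_T$ is a stationary correlated equilibrium.*

**Proof.** Suppose that the variables $X_t$ are uniformly bounded and that $X_t$ is determined by $h_{t+n}$, for a fixed $n\ge1$. The strong law for martingale differences, applied to each residue class modulo $n$, gives
$$\frac1T\sum_{t<T}\big(X_t-E[X_t\mid h_t]\big)\to0\quad\text{a.s.}\tag{5}$$
We use (4) and (5) only countably many times. Fix a play on which all these instances hold, and a limit point $\lambda$.

Let $f$ belong to a countable dense set of continuous functions on $B$. Applying (5) to $X_t=f(\phi_{h_{t+1}})$ gives
$$\int f\,d\lambda=\int\sum_a\sigma^b(\emptyset)[a]f(b_a)\,d\lambda(b),$$
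since the second integrand is continuous. Thus $\lambda$ is stationary.

Next fix $i$, $s\in\mathcal S_{ii}$, and $g$. By (4) with $\rho=\phi^i$, the averages
$$\frac1T\sum_{t<T}k(h_t)\big(\sigma^\phi_{-i}(h_t)[c]-\phi^i(h_t)[c]\big)$$
have nonpositive upper limit for each $c$. Their sum over $c$ is zero, so each tends to zero. After shifting time by $|g|$, this says that the averages of
$$X_t:=s(\phi^i_{h_t},\phi^i_{h_t})\,\mathbf 1\{h_{t+|g|}=h_tg\}\,\big(\sigma^\phi_{-i}(h_tg)[c]-\phi^i(h_tg)[c]\big)$$
tend to zero. By (5), we may replace the indicator by its conditional probability given $h_t$. Passing to the limit, we obtain
$$\int s(b^i,b^i)\,\sigma_i^b\langle g\rangle\,\sigma^b_{-i}\langle g\rangle\big(\sigma^b_{-i}(g)[c]-b^i(g)[c]\big)\,d\lambda(b)=0.$$

The functions $b^i\mapsto s(b^i,b^i)$ are dense among the continuous functions $B_i\to[0,1]$. Also, $\sigma_i^b\langle g\rangle$ is a positive function of $b^i$ alone. Hence
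$$E_\lambda\big[\sigma^b_{-i}\langle g\rangle\,\sigma^b_{-i}(g)[c]\,\big|\,b^i\big]=b^i(g)[c]\;E_\lambda\big[\sigma^b_{-i}\langle g\rangle\,\big|\,b^i\big].$$
Induction on the length of the history now gives (3). ∎

## 6 Persistence of Correlated Equilibrium

We now show that no rich analytic classes can eliminate any correlated equilibrium. We replace each signal $b^i$ by an admissible prior containing a grain of it. The replacement changes behavior, so the hypothesis $b^i$ is no longer true. The difficulty is to show that these changes do not accumulate and destroy the equilibrium.

The first lemma passes from the realized play to nearby histories.

**Lemma 3.** *Let $P$ be a measure on plays, $D\subset H$, and $r>0$. Then $P$-a.s., if $h_t\in D$ only finitely often, then for all large $t$ there is no $g$ with $h_tg\in D$ and $P(h_tg\mid h_t)\ge r$.*

*In particular, suppose that the one-period transition probabilities of $P$ are bounded away from zero. Then for any function $f$ on $H$, $P$-a.s., $f(h_t)\to0$ implies $f(h_tg)\to0$ for all $g$.*

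**Proof.** Let $Z_n$ be the event that $h_t\in D$ for some $t\ge n$. By Lévy's zero-one law, $P(Z_n\mid h_t)\to0$ almost surely outside $Z_n$. For $t\ge n$, a history $g$ as in the statement would give $P(Z_n\mid h_t)\ge r$. For the last claim, use $D=\{|f|>1/m\}$ for each $m$. ∎

The key estimate is the following.

**Lemma 4.** *Fix a game, a player $i$, and $r>0$. There is a constant $M$ with the following property. If $\rho(h)[a_{-i}]\ge r$ and $\phi\langle h\rangle\ge w\rho\langle h\rangle$ for all $h$ and $a_{-i}$, where $w>0$, then*
$$\sum_h\mu_{(S_i(\rho),\rho)}(h)\,\|S_i(\phi)(h)-S_i(\rho)(h)\|^2\le M\log(1/w).$$

**Proof.** See Appendix A. ∎

**Lemma 5.** *Let $\sigma,\sigma'$ be profiles in which every action always has probability at least $l$. Suppose that*
$$J:=\sum_h\mu_\sigma(h)\sum_i\|\sigma_i(h)-\sigma'_i(h)\|^2<\infty.$$
*Then $\mu_\sigma\ll\mu_{\sigma'}$, and $\operatorname{dist}(\sigma_{h_t},\sigma'_{h_t})\to0$, $\mu_\sigma$-a.s.*

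**Proof.** The relative entropy of $\sigma_i(h)$ with respect to $\sigma_i'(h)$ is at most $\|\sigma_i(h)-\sigma'_i(h)\|^2/l$. By the chain rule, the relative entropy of $\mu_\sigma$ with respect to $\mu_{\sigma'}$ over any finite horizon is at most $J/l$. The likelihood ratios are therefore uniformly integrable under $\mu_{\sigma'}$, which gives absolute continuity. Also, $J<\infty$ implies $\sigma(h_t)-\sigma'(h_t)\to0$, $\mu_\sigma$-a.s. Lemma 3 gives the second claim. ∎

**Proposition 3.** *Let $(\mathcal B_i)_i$ be rich analytic classes, and let $\lambda$ be any correlated equilibrium. For $\lambda$-almost every $b$, there is $\phi\in\prod_i\mathcal B_i$ such that $\mu^b\ll\mu^\phi$ and $\operatorname{dist}(\sigma^\phi_{h_t},\sigma^b_{h_t})\to0$, $\mu^b$-a.s.*

**Proof.** We use the Jankov–von Neumann theorem: an analytic subset of a product of Polish spaces, all of whose sections are nonempty, has a universally measurable selection (Kechris (1995), Theorems 18.1 and 21.10). The set
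$$\{(\rho,\phi)\in B_i\times\mathcal B_i:\phi\text{ contains a grain of }\rho\}$$
is analytic, and richness makes its sections nonempty. Let $\Phi_i$ be a selection, and put
$$J_i(b^i,h):=\|S_i(\Phi_i(b^i))(h)-S_i(b^i)(h)\|^2.$$

By (3), $b^i\langle ha\rangle\ge l^{I-1}b^i\langle h\rangle$ almost surely. So Lemma 4 applies to $\rho=b^i$ with $r=l^{I-1}$. Using (3) again and monotone convergence,
$$E_\lambda\Big[\sum_h\mu^b(h)J_i(b^i,h)\,\Big|\,b^i\Big]=\sum_h\mu_{(S_i(b^i),b^i)}(h)J_i(b^i,h)<\infty\quad\text{a.s.}$$
Thus $\sum_h\mu^b(h)\sum_iJ_i(b^i,h)<\infty$ for almost every $b$. Apply Lemma 5 with $\phi^i:=\Phi_i(b^i)$. ∎

**Proof of Theorem 1.** The classes $\mathcal R_i$ are rich, smart, and Borel, so statement 1 implies statement 2. Let $\psi(b):=\operatorname{dist}(\sigma^b,C)$, a continuous function. If statement 3 holds, Proposition 2 gives $\int\psi\,d\lambda_T\to0$ almost surely. This is statement 1.

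Finally, suppose that statement 3 fails, so that $\int\psi\,d\lambda>0$ for some stationary correlated equilibrium $\lambda$. Draw $b$ from $\lambda$ and the play from $\mu^b$. The process $(b_{h_t})_t$ is stationary. By Birkhoff's theorem, the averages of $\psi(b_{h_t})$ converge to a limit with positive mean. Hence, for a set of $b$ of positive measure, the limit is positive with positive $\mu^b$-probability.

Given any rich analytic classes, choose such a $b$ to which Proposition 3 applies, and take the corresponding $\phi$. The averages of $\operatorname{dist}(\sigma^\phi_{h_t},C)$ have a positive limit with positive $\mu^b$-probability. Since $\mu^b\ll\mu^\phi$, this event also has positive $\mu^\phi$-probability. So statement 2 fails. ∎

**Remark 1.** In $\mathcal R_i$, the weight $w$ of a prescribed grain can be any number below one. For such classes, the proof bounds the average relative entropy of $\mu^b$ with respect to $\mu^\phi$ by a constant times $\log(1/w)$. By Pinsker's inequality, the true law of play can then be made arbitrarily close to $\mu^b$ in total variation, on average over $b$.

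## 7 Impossibility with Three Players

Given $v_3$, let $\sigma_3:=S_3(\phi^3)$. At every $h$, choose an action $x(h)$ with $\sigma_3(h)[x(h)]\le1/2$. We show that players 1 and 2 can become locked into the pure strategy $x$. In this section $\{i,j\}=\{1,2\}$.

### 7.1 Smart classes

**Proof of Theorem 2 (1).** We may assume that $\epsilon=(1-\bar\delta)^2/4$. As $v_3$ ranges over $\mathcal V$, the profiles $(x,\sigma_3)$ form a countable set of beliefs of player $i$. By Proposition 1, one belief tracks them all. By Lemma 2 and $\epsilon$-smartness, there is $\phi^i\in\mathcal B_i$ such that, for each $v_3\in\mathcal V$ and each $\tau_i$,
$$\phi^i\ \epsilon\text{-learns to predict }(\tau_j,\sigma_3)\text{ with }\tau_i\ \text{ whenever }\ \min_{|h|=t}\tau_j(h)[x(h)]\to1.\tag{6}$$

Now fix $v_3\in\mathcal V$, and choose $n\ge1$ with $\bar\delta^n\le(1-\bar\delta)/4$. Call $h$ *doubtful* if, for $i=1$ or $2$, $\phi^i(h)$ gives the event $a_j=x(h)$ probability less than $1-\epsilon$. Call an extension of $h$ *compliant* if players 1 and 2 follow $x$ in all the added periods. Call $h$ *safe* if no compliant extension by fewer than $n$ periods, including $h$ itself, is doubtful. These notions do not involve $v_1$ or $v_2$.

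*Step 1: behavior at safe histories.* Let $h$ be safe, and write $\delta=\delta_i$. By following $x$ forever, player $i$ expects an unperturbed payoff of at least
$$(1-\delta)\sum_{m<n}\delta^m(1-\epsilon)^{m+1}\ge1-\delta^n-\frac{\epsilon}{1-\delta}\ge1-\frac{1-\delta}2.$$
If he starts with the other action, he expects at most $(1-\delta)\epsilon+\delta\le1-\frac34(1-\delta)$. So the coordinate $x(h)$ of $Q_i(\phi^i_h)$ exceeds the other by at least $(1-\bar\delta)/4-2|v_i|$. By (2), for any $\eta\le1$,
$$|v_i|\le\eta(1-\bar\delta)/16\quad\text{implies}\quad\sigma_i^\phi(h)[x(h)]\ge1-\eta.\tag{7}$$

*Step 2: a locking history.* Call a pair $\tau=(\tau_1,\tau_2)$ *$\eta$-compliant* if each $\tau_i(h)$ gives $x(h)$ probability at least $1-\eta$. We claim that there are $h^\circ$ and $\eta>0$ with the following property. For every $\eta$-compliant $\tau$, the play of $(\tau,\sigma_3)$ started at $h^\circ$ visits only safe histories with probability at least $1/2$.

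Suppose not. Then for every $h$ and every integer $m\ge2$, there are a $(1/m)$-compliant pair $\tau^{h,m}$ and an integer $L(h,m)\ge1$ such that, starting at $h$, an unsafe history is visited in fewer than $L(h,m)$ periods with probability greater than $1/2$. Put
$$T_2:=0,\qquad T_{m+1}:=T_m+\max_{|h|=T_m}L(h,m).$$
Let $\tau$ follow $\tau^{h_{T_m},m}$ at histories of length $t\in[T_m,T_{m+1})$. Under $(\tau,\sigma_3)$, each block contains an unsafe history with conditional probability greater than $1/2$. So unsafe histories occur infinitely often, almost surely.

On the other hand, (6) applies to $\tau$, so almost surely only finitely many $h_t$ are doubtful. Every compliant extension by fewer than $n$ periods has conditional probability at least $(l_3/4)^n$, where $l_3>0$ is a lower bound for $\sigma_3$. By Lemma 3, $h_t$ is almost surely safe for all large $t$. This contradiction proves the claim. We may assume that $\eta\le1/20$.

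*Step 3: failure.* Let $|v_1|,|v_2|\le\eta(1-\bar\delta)/16$. By (7), the true strategies of players 1 and 2 become $\eta$-compliant if we replace them by $x$ at unsafe histories. This does not change the probability of visiting only safe histories from $h^\circ$. Since $\mu^\phi(h^\circ)>0$, with positive $\mu^\phi$-probability only finitely many $h_t$ are unsafe.

Choose $m$ with $\delta_3^m\le1/40$. On this event, Lemma 3 shows that almost surely, for all large $t$, *every* extension of $h_t$ by fewer than $m$ periods is safe. Player 3's unperturbed continuation payoff is then at most $1/2+\eta+\delta_3^m$. Switching to $x$ gives him at least $1-\eta-\delta_3^m$. The gain is at least $7/20>1/3$. ∎

### 7.2 Rich classes

**Proof of Theorem 2 (2).** For small $v_1,v_2$, (2) and Brouwer's theorem give an equilibrium of the perturbed one-shot game between players 1 and 2 in which player $i$ takes action 0 with probability $p_i\ge19/20$. Let $e_i$ be the strategy that takes $x(h)$ with probability $p_i$, and let $\rho^i:=(e_j,\sigma_3)$.

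By symmetry, player $i$'s maximal perturbed stage payoff against $e_j(h)$ is the same at all $h$. His continuation values are therefore constant, and $S_i(\rho^i)=e_i$. Choose $\phi^i\in\mathcal B_i$ containing a grain of $\rho^i$.

For both players, the measure in Lemma 4 is $\mu_e$, where $e:=(e_1,e_2,\sigma_3)$. By Lemma 5, $\mu_e\ll\mu^\phi$ and $\operatorname{dist}(\sigma^\phi_{h_t},e_{h_t})\to0$, $\mu_e$-a.s. In every continuation of $e$, player 3 gains at least $19/20-11/20>1/3$ by switching to $x$. Since payoffs are uniformly continuous in strategies, $\phi$ fail. ∎

## 8 One-Sided Merging with Two Players

With two players, a belief of one player is a strategy of the other. If player 2 predicts player 1 correctly, her behavior is asymptotically a continuous function of *his* belief. A prior that tracks itself learns every such function.

**Proof of Theorem 3.** (1) Consider the event that $\phi^2(h_t)-\sigma_1^\phi(h_t)\to0$. On this event, Lemma 3 gives, almost surely,
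$$\operatorname{dist}\big(\phi^2_{h_t},S_1(\phi^1_{h_t})\big)\to0.$$
Since $F_2$ is uniformly continuous,
$$\sigma_2^\phi(h_t)-F_2\big(S_1(\phi^1_{h_t})\big)\to0.$$
Lemma 2, with $\rho=\phi^1$ and $f=F_2\circ S_1$, gives $\phi^1(h_t)-\sigma^\phi_2(h_t)\to0$. By Lemma 3 again, every limit point $b$ of $(\phi_{h_t})_t$ satisfies $b^1=S_2(b^2)$ and $b^2=S_1(b^1)$. Thus $\sigma^b\in N^v$, and compactness gives the last limit.

(2) Take the class of priors $\phi^2$ that track $\phi^1$. It is rich and smart by Proposition 1 and Lemma 2. In every game, $\sigma_1^\phi(h)=F_1(\phi^1_h)$. So Lemma 2, with $f=F_1$, gives the premise of part 1 almost surely.

(3) By the continuum hypothesis, we can write $B_i=\{\rho^i_\alpha:\alpha<\omega_1\}$, where each $\alpha$ has countably many predecessors. Using Proposition 1, choose recursively $\phi^1_\alpha\in\mathcal R_1$ and then $\phi^2_\alpha\in\mathcal R_2$ such that:

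- $\phi^i_\alpha$ tracks $\rho^i_\alpha$ and contains a grain of it;
- $\phi^1_\alpha$ tracks $\phi^2_\beta$ for all $\beta<\alpha$;
- $\phi^2_\alpha$ tracks $\phi^1_\beta$ for all $\beta\le\alpha$.

The classes $\mathcal B_i:=\{\phi^i_\alpha:\alpha<\omega_1\}$ are rich and smart. In every pair from $\mathcal B_1\times\mathcal B_2$, one prior tracks the other, and the other tracks itself. The proof of part 2 applies, with the players interchanged if necessary. ∎

## 9 Implication to Impossibility Results

Noguchi (2007) observes that Nachbar's theorem does not rule out convergence, and shows that smart priors can converge. Theorem 2 shows that his result depends on choosing the priors jointly. Suppose that each of three players could obtain his prior in Noguchi's Theorem 1 from his own initial prior alone, by any rule whatever. The ranges of these rules would be $\epsilon$-smart classes. Let $\mathcal V$ be a sequence of symmetric perturbations tending to zero. Theorem 2 (1) then gives one profile from these classes that fails for arbitrarily small perturbations. For small $\epsilon$, this contradicts the convergence to approximate Nash equilibrium that his theorem implies.

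Our obstacle also differs from that of Foster and Young (2001). Theirs arises from exact optimization near matching pennies, and Noguchi removes it by smoothing. Ours survives smoothing and is absent from matching pennies itself. It appears in coordination games, where Norman (2022) obtains positive results for suitably matched priors. The reason is that two priors can contain patterns that are imperfectly aligned. Each player then finds his own pattern statistically confirmed, and the pair of patterns acts as a correlation device.

We leave three questions open. The positive half of Theorem 1 allows exceptional periods of density zero, and we do not characterize when they can be excluded. With two players, our negative result uses richness, and we do not know whether it extends to analytic classes that are only $\epsilon$-smart. Finally, we do not know whether Theorem 3 (3) holds without the continuum hypothesis.

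## 10 Appendix A

**Proof of Lemma 4.** We suppress the index $i$ on $\delta,F,Q,S,W$. Let $P:=\mu_{(S(\rho),\rho)}$. For $f:H\to[0,\infty)$, define
$$\|f\|_P^2:=\sum_hP(h)f(h)^2,\qquad(Kf)(h):=\sum_aP(ha\mid h)f(ha).$$
The transition probabilities of $P$ are at least $lr$. This fact and Jensen's inequality give
$$\|f(\cdot\,g)\|_P\le(lr)^{-|g|/2}\|f\|_P,\qquad\|Kf\|_P\le\|f\|_P.\tag{8}$$
The constants $M_1,M_2,M_3$ below depend only on the game and on $r$.

Let $d(h):=\|\phi(h)-\rho(h)\|$. By Pinsker's inequality and the chain rule for relative entropy,
$$\sum_{|h|<T}P(h)d(h)^2\le2E_P\log\frac{\rho\langle h_T\rangle}{\phi\langle h_T\rangle}\le2\log\frac1w.$$
Hence $\|d\|_P^2\le2\log(1/w)$.

Put
$$D(h):=|W(\phi_h)-W(\rho_h)|,\qquad q(h)[a_i]:=|Q(\phi_h)[a_i]-Q(\rho_h)[a_i]|,$$
and let $U:=\max_a|u_i(a)|+|v_i|$. Then $|W|\le U$, and the definition of $Q$ gives
$$q(h)[a_i]\le Ud(h)+\delta\sum_{a_{-i}}\rho(h)[a_{-i}]D(ha).\tag{9}$$
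Evaluating each of the two problems (1) at the maximizer of the other gives
$$D(h)\le\max\{F(\rho_h)\cdot q(h),\ F(\phi_h)\cdot q(h)\}.\tag{10}$$

Choose $\gamma>0$ with $\delta':=(1+\gamma)\delta<1$. The map $F$ is uniformly continuous, and its coordinates are at least $l$. So there are $n$ and $\eta>0$, depending only on the game, such that
$$\bar d(h):=\sum_{|g|\le n}d(hg)<\eta\quad\text{implies}\quad F(\phi_h)\le(1+\gamma)F(\rho_h)\text{ coordinatewise.}$$
If $\bar d(h)<\eta$, then (9) and (10) give
$$D(h)\le(1+\gamma)Ud(h)+\delta'(KD)(h).$$
Otherwise, $D(h)\le2U\le(2U/\eta)\bar d(h)$. In both cases,
$$D\le M_1\bar d+\delta'KD.$$
Since $D$ is bounded, iteration gives $D\le M_1\sum_{m\ge0}(\delta')^mK^m\bar d$. By (8),
$$\|D\|_P\le\frac{M_1}{1-\delta'}\|\bar d\|_P\le M_2\|d\|_P.$$

Finally, (9) and the Lipschitz dependence of $F$ on $Q$ give
$$\|S(\phi)(h)-S(\rho)(h)\|\le M_3\Big(d(h)+\sum_aD(ha)\Big).$$
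Taking $\|\cdot\|_P$ and using (8) once more proves the lemma. ∎

## 11 Appendix B

**Proof of Corollary 1.** Let $a^*$ and $a^{**}$ be the two strict equilibria, and label the players so that $a_1^*\ne a_1^{**}$. Put $a^\circ:=(a_1^{**},a^*_{-1})$ and $\zeta:=u_1(a^*)-u_1(a^\circ)>0$. Let $\theta\in\Delta(A)$ give a small positive weight to $a^\circ$ and divide the rest equally between $a^*$ and $a^{**}$.

Regard a draw $x$ from $\theta$ as a profile of private recommendations. Every action in $a^\circ$ also occurs in $a^*$ or $a^{**}$. So, if the weight of $a^\circ$ is small enough, each recommended action $x_i$ is the unique best reply to $\theta(\cdot\mid x_i)$. We can therefore choose $\gamma,\eta>0$ such that, whenever everyone obeys each recommendation with probability at least $1-\eta$:

- obeying is conditionally better than any other action by at least $\gamma$;
- when $x=a^\circ$, player 1 gains at least $3\zeta/4$ in the stage game by switching to $a_1^*$.

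Let $\bar v:=\gamma\eta/2$. By (2) for the one-shot problem, perturbed best replies map the set of such obedient plans into itself. Brouwer's theorem gives obedient mixed actions $\pi_i(x_i)$, each of which maximizes $u_i+v_i$ against
$$q_i(x_i):=\sum_{x_{-i}}\theta(x_{-i}\mid x_i)\bigotimes_{j\ne i}\pi_j(x_j).$$

Draw $x^0,x^1,\dots$ independently from $\theta$, put $b^i(h):=q_i(x_i^{|h|})$, and let $\lambda$ be the law of $b$. These beliefs do not react to actions, so $\sigma_i^b(h)=\pi_i(x_i^{|h|})$ for all discount factors. By independence across periods, the expectation of $\sigma^b_{-i}\langle h\rangle$ given $(x_i^t)_t$ is $b^i\langle h\rangle$. Since $b^i$ is a function of $(x_i^t)_t$, (3) holds. Taking a continuation shifts the sequence $(x^t)_t$, so $\lambda$ is stationary.

Choose $n$ with $\delta_1^n<1/3$. With positive probability, $x^0=\dots=x^{n-1}=a^\circ$. Then playing $a_1^*$ in the first $n$ periods gains player 1 at least $(1-\delta_1^n)3\zeta/4>\zeta/2$ against $\sigma^b_{-1}$. So statement 3 of Theorem 1 fails for $C=N_{\zeta/2}$. ∎

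**Proof of Corollary 2.** Normalize payoffs so that $u_1=-u_2\in\{1,-1\}$, and let $\lambda$ be a stationary correlated equilibrium. Take expectations in (1). By (3), we may replace $b^i(\emptyset)$ by $\sigma^b_{-i}(\emptyset)$. Stationarity then gives
$$E_\lambda W_i(b^i)=E_\lambda\big[u_i(\sigma^b(\emptyset))+v_i(\sigma_i^b(\emptyset))\big].$$
Uniform randomization earns zero against any opponent, and it is the unique maximizer of a symmetric $v_i$. Hence $W_i\ge\max v_i$. Adding over the two players, we find
$$E_\lambda\sum_iv_i(\sigma_i^b(\emptyset))\ge\sum_i\max v_i.$$
So $\sigma^b(\emptyset)$ is almost surely uniform. By stationarity and full support, the same holds for every $\sigma^b(h)$. Theorem 1 completes the proof. ∎
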